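# RulerGD: How much is a nearly axis-aligned Hessian worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaSGD replaces the per-coordinate learning rates of Adam with one global rate. Its authors observed that this gives something up when the eigenvectors of the Hessian lie near the coordinate axes. We determine how much any optimizer can gain in that situation. We consider quadratic losses with condition number at most $K$ and exact gradients, whose eigenbasis differs from the coordinate basis by a rotation that turns no vector by more than $\alpha$. At constant relative accuracy and in high dimension, the worst-case number of gradients grows as

$$K^{(1+o(1))/\log_2(1/\alpha)},$$

where first $K\to\infty$ and then $\alpha\to0$. The lower bound holds for every randomized algorithm, even one that is told the eigenvalue belonging to each axis. With that information, it is matched by RulerGD, a schedule of per-coordinate learning rates, and the exponent is below the classical $1/2$ for every angle below $45^\circ$. In contrast, requiring each eigenvector separately to be close to an axis gives no worst-case improvement in high dimension.

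## 1 Introduction

Adaptive optimizers such as Adam (Kingma & Ba, 2015) give each parameter its own learning rate. Wang & Wiens (2020) asked whether this is needed. They proposed AdaSGD, which adapts only a global rate, and found that it recovers much of Adam's performance. They also identified an exception. On a two-dimensional quadratic, they varied the angle between the eigenvectors and the axes from $0^\circ$ to $45^\circ$, and Adam had an edge at small angles. Their conclusion lists this as a gap that AdaSGD leaves open.

In this paper, we ask how large that gap can be made by *any* optimizer. At angle zero, one step with the right per-coordinate rates solves the problem. Without alignment, order $\sqrt K$ gradients are needed. Condition numbers suggest that the answer in between is about $\alpha\sqrt K$, so that a fixed angle would only improve a constant. We show that the angle changes the exponent of $K$. Our contributions, all for quadratics with exact gradients, are as follows.

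- **A lower bound.** For $\alpha\le1/32$ and large $K$, every randomized algorithm needs $\Omega(K^{1/(\log_2(1/\alpha)+12)})$ gradients in the worst case. Thus no fixed positive angle permits a polylogarithmic dependence on $K$.
- **A matching method.** For $\alpha\le1/32$, given the eigenvalue belonging to each axis, RulerGD needs $O(K^{1/(\log_2(1/\alpha)-3)})$ gradients at constant accuracy. For $\alpha\le2^{-10}$, these eigenvalues can be learned, at the cost of logarithmic factors and of replacing $3$ by $8$.
- **The range of useful alignment.** With known eigenvalues, every angle below $45^\circ$ gives a polynomial improvement over $\sqrt K$. The per-eigenvector angle that Wang & Wiens use in high dimension gives none, however small it is.

Section 2 defines the problem and reviews earlier work. Section 3 presents RulerGD and the lower bound. Section 4 compares global and per-coordinate rates. Proofs are in **Appendix A**.

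## 2 Preliminaries and Background

**Problem setup.** We minimize a least squares loss

$$L(\theta)=L(\theta^*)+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),\qquad H=Q^\top\Lambda Q,$$

over $\mathbb R^d$. Here $Q$ is orthogonal and $\Lambda=\mathrm{diag}(\lambda_i)$ has entries in $[1/K,1]$, in any order. The *relative loss* of $\theta$ is $(L(\theta)-L(\theta^*))/(L(\theta_0)-L(\theta^*))$, where $\theta_0$ is the starting point. An *$\varepsilon$-solution* has relative loss at most $\varepsilon$. Norms are Euclidean or spectral unless stated otherwise.

**Alignment.** We call the problem *$\alpha$-aligned* if $\langle v,Qv\rangle\ge\cos\alpha$ for every unit vector $v$. Equivalently,

$$\|Q-I\|\le2\sin(\alpha/2).$$

In two dimensions this is the angle in Figure 1 of Wang & Wiens. We write

$$\sigma=\log_2(1/\alpha),\qquad \Phi=1+\frac{\log_2(1/\varepsilon)}{\sigma}.$$

**Optimization Algorithms.** An algorithm queries exact gradients at arbitrary points and may be randomized. Unless stated otherwise, it knows $K$, $\alpha$ and $\Lambda$. Let $T(K,\alpha,\varepsilon)$ be the least number of queries that yields an $\varepsilon$-solution, with probability at least $2/3$, on every $\alpha$-aligned problem in every dimension. The model includes the full-batch versions of SGD, AdaSGD and Adam, and every rule for switching between them.

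**Lower Bounds.** Without alignment, the complexity is $\Theta(\sqrt K\log(1/\varepsilon))$ for deterministic algorithms (Nemirovski & Yudin, 1983). Braverman et al. (2020) extended this to randomized algorithms up to logarithms, and Dereziński et al. (2026) removed the logarithms. These results do not constrain the eigenbasis, and we know of no earlier lower bound in terms of its angle. **We will show that polynomial hardness survives at every fixed positive angle.**

**Diagonal Preconditioning.** Qu et al. (2022) and Jambulapati et al. (2023) compute diagonal scalings that optimize the condition number. Das et al. (2024) analyze Adam on diagonal and diagonally dominant Hessians. Xie et al. (2024) compare Adam with AdaSGD as the loss is gradually rotated, and SOAP (Vyas et al., 2024) runs Adam in an estimated eigenbasis. **We will show that the best scaled condition number can greatly overstate the difficulty of a nearly aligned problem.**

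**Multiscale Schedules.** Recursively interleaved steps appear in multigrid (Hackbusch, 1985), in fractal and silver step sizes (Agarwal et al., 2021; Altschuler & Parrilo, 2025), and in the Big-Step-Little-Step method of Kelner et al. (2022). The last is the closest to our upper bound. It exploits separated clusters of eigenvalues, whereas we allow any spectrum. We borrow the recursive order of steps from this literature.

## 3 Proposed approach – RulerGD

A small rotation can mix a large gradient from a sharp direction into a flat coordinate. RulerGD therefore settles the sharp coordinates both before and after each step on the flatter ones.

**Update rules:** For $\tau>0$, let $A_\tau=\{i:\lambda_i>\tau\}$. Let $D_\tau$ be diagonal, with entries $1/\lambda_i$ on $A_\tau$ and zero elsewhere. The procedure $\mathrm{Cycle}(\tau)$ does nothing if $\tau\ge1$. Otherwise, it performs the following.

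1. Run $\mathrm{Cycle}(\tau/(8\alpha))$.
2. Set $\theta\leftarrow\theta-D_\tau\nabla L(\theta)$.
3. Run $\mathrm{Cycle}(\tau/(8\alpha))$.

RulerGD repeats $\mathrm{Cycle}(\alpha/K)$. Its thresholds are visited in the ruler order $1,2,1,3,1,2,1,\dots$. It is deterministic and uses no momentum.

**Theorem 3.1 (RulerGD turns alignment into a smaller exponent).** *Let $0<\alpha\le1/32$ and $0<\varepsilon<1$. Given $\Lambda$, RulerGD finds an $\varepsilon$-solution of every $\alpha$-aligned problem with at most $12\,\Phi\,K^{1/(\sigma-3)}$ gradients.*

Each factor of about $1/\alpha$ in the condition number doubles the work. Our main result is that this doubling is unavoidable.

**Theorem 3.2 (No optimizer does substantially better).** *Let $0<\alpha\le1/32$, $0<\varepsilon\le1/4$ and $K\ge2(4000/\alpha)^2$. Then*

$$T(K,\alpha,\varepsilon)\ \ge\ \tfrac1{72}\,\Phi\,K^{1/(\sigma+12)}.$$

*The hard problems have dimension polynomial in this bound.*

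**Corollary 3.2.1.** *For fixed $\alpha\le1/32$ and $\varepsilon\le1/4$, all limit points of $\log T/\log K$ as $K\to\infty$ lie in $[1/(\sigma+12),\,1/(\sigma-3)]$. Under the hypotheses of Theorem 3.2, if also $\sigma^2\ge\log_2K$, then $T=\Theta(\Phi K^{1/\sigma})$ with absolute constants.*

The usual hard instance is a chain along which information moves one link per query. Its eigenvectors are spread over the whole chain, so it is far from aligned. We construct a chain in which every eigenvector sits almost entirely on one site, yet the solution at the far end is still essential. The eigenvalues along this chain follow the same ruler order as the algorithm.

**Known vs. learned rates:** Adam is not told $\Lambda$. At small angles, RulerGD does not need to be told either.

**Theorem 3.3 (The per-coordinate rates can be learned).** *Let $0<\alpha\le2^{-10}$ and $0<\varepsilon,\xi<1$. Given $K$ and $\alpha$ but not $\Lambda$, a randomized algorithm finds an $\varepsilon$-solution of every $\alpha$-aligned problem with probability at least $1-\xi$, using*

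$$O\!\left(K^{1/(\sigma-8)}\Big[\Phi+\sigma\log\frac{2d\log(4K)}{\xi}\Big]\right)$$

*gradients.*

## 4 Lessons from the alignment angle

**Table 1** summarizes the worst-case cost for fixed angle and accuracy as $K$ grows.

| Method | Alignment | Gradients |
|---|---|---|
| Global rate (SGD, AdaSGD) | any, even $\alpha=0$ | $\Omega(\sqrt K)$ |
| RulerGD | $\alpha\le1/32$ | $O(K^{1/(\sigma-3)})$ |
| Any algorithm | $0<\alpha\le1/32$ | $\Omega(K^{1/(\sigma+12)})$ |
| Two per-coordinate rates and a global schedule | $\alpha<45^\circ$ | $O(K^\gamma)$, $\gamma<1/2$ |
| Any algorithm | each eigenvector near an axis | $\Omega(\sqrt K)$ |

*Table 1: Global and per-coordinate learning rates, with $\Lambda$ known.*

The first row is classical (Nesterov, 2004). SGD and AdaSGD move within the span of past gradients under any schedule and momentum, so the choice of basis does not affect them.

### 4.1 When per-coordinate rates have an edge

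**4.1.1 Advantage RulerGD:** Its speed cannot be explained by a reduced condition number.

**Justification:** Take $\Lambda=\mathrm{diag}(1,1/K)$ and let $Q$ be the rotation by $\alpha$. For any positive diagonal $D$, let $\kappa$ be the condition number of $M=D^{1/2}HD^{1/2}$. Then

$$\kappa+2+\frac1\kappa=\frac{(\operatorname{tr}M)^2}{\det M}\ge\frac{4H_{11}H_{22}}{\det H}\ge K\sin^2 2\alpha .$$

At $\alpha=K^{-1/4}$, for example, the best diagonal scaling can leave a condition number of order $\sqrt K$. In any dimension, RulerGD reaches constant accuracy at this angle with $O(1)$ gradients.

**4.1.2 Advantage per-coordinate rates:** A polynomial gain persists at every angle below $45^\circ$.

**Theorem 4.1 (Every angle below $45^\circ$ beats the square root).** *For each $\alpha<\pi/4$ there are $\gamma<1/2$ and $C$, depending only on $\alpha$, such that*

$$T(K,\alpha,\varepsilon)\le CK^\gamma\log(1/\varepsilon)\qquad(K\ge2,\ \varepsilon\le1/2).$$

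*The method is $\theta_{t+1}=\theta_t-\eta_tD\nabla L(\theta_t)$ with a predetermined global schedule $\eta_t$. The diagonal matrix $D$ is fixed, its entries are within $2\%$ of $1$, and $D_{ii}$ depends only on $\alpha$ and the parity of $\lfloor\log_2\lambda_i\rfloor$.*

**Justification:** The small rescaling opens a gap in the spectrum at every scale. The global schedule then exploits these gaps.

### 4.2 When per-coordinate rates have no edge

In high dimension, Wang & Wiens measure the alignment of each unit eigenvector $v$ by $\arccos\|v\|_\infty$. This is weaker than $\alpha$-alignment, which also controls linear combinations of eigenvectors.

**Theorem 4.2 (Aligning each eigenvector separately is not enough).** *Let $0<\alpha<\pi/2$, $K\ge100$ and $\varepsilon\le1/4$. On problems of unrestricted dimension with $Q_{ii}\ge\cos\alpha$ for all $i$, every randomized algorithm needs $\Omega(\sqrt K\log(1/\varepsilon))$ gradients, even given $\Lambda$. The constant is absolute.*

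**Justification:** A large rotation can be spread thinly over many coordinates. For this class, a global rate with momentum is already optimal up to a constant.

## 5 Conclusion

We measured the gap that a global learning rate leaves on nearly axis-aligned quadratics. For small angles, the best exponent of the condition number is asymptotically $1/\log_2(1/\alpha)$, and a simple per-coordinate schedule attains it.

The study has limitations. First, the results are worst-case statements about quadratics, exact gradients and exact arithmetic. Second, the lower bounds cover full-batch Adam, but we do not claim that Adam attains the upper bounds. Third, we bracket the exponent at a fixed small angle without computing it, and we do not know whether $45^\circ$ is the true threshold in Theorem 4.1.

## A Theoretical properties

### A.1 Theorem 3.1 (RulerGD turns alignment into a smaller exponent)

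The two lemmas below assume only that $H\succ0$, that $0\prec\Lambda\preceq I$ is diagonal, and that

$$H-\Lambda=G_1H+\Lambda G_2,\qquad\|G_1\|,\|G_2\|\le\alpha\le1/32.\tag{1}$$

An $\alpha$-aligned problem satisfies (1) with $G_1=I-Q$ and $G_2=Q-I$, because $QH=\Lambda Q$.

Let $A$ be a set of coordinates and $\bar A$ its complement. Every vector $e$ has a unique splitting $e=u+w$ with $u$ supported on $A$ and $(Hw)_A=0$.

**Lemma A.1.** *Suppose that $\lambda_i\ge0.98\tau$ on $A$ and $\lambda_i\le1.02\tau$ on $\bar A$. Put $\delta_1=\|w_A\|$ and $\delta_2=\|(Hw-\Lambda w)_{\bar A}\|/\tau$. Then*

$$\delta:=\sqrt{\delta_1^2+\delta_2^2}\le2.2\,\alpha\|e_{\bar A}\|.$$

*Proof.* Let $Z$ be diagonal, with entries $\lambda_i$ on $A$ and $\tau$ on $\bar A$. Then $\delta=\|Z^{-1}(H-\Lambda)w\|$. By (1), and since $w_{\bar A}=e_{\bar A}$,

$$\delta\le1.03\,\alpha\big(\|Hw\|/\tau+\|w\|\big)\le1.03\,\alpha\big(2.02\|e_{\bar A}\|+\sqrt2\,\delta\big).$$

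Rearranging gives the claim. ∎

Let $E_\tau$ be the linear map that $\mathrm{Cycle}(\tau)$ applies to the error $\theta-\theta^*$.

**Lemma A.2.** *For every $\tau>0$ and every $u$ supported on $A_\tau$, we have $\|HE_\tau u\|\le\frac\tau2\|u\|$.*

*Proof.* For $\tau\ge1$ the set $A_\tau$ is empty. We assume the claim at $\tau$ and prove it at $\tau'=8\alpha\tau<1$. Write $E=E_\tau$, $A=A_\tau$ and $\Lambda_\tau=\min(\Lambda,\tau I)$.

First we bound the action of $E$ on an arbitrary $e=u+w$. The cycle reads and changes only coordinates in $A$. Hence $Ew=w$, and $Eu$ is supported on $A$. We have $\|u\|\le\|e_A\|+\delta_1$ and $\|Hw\|\le\|\Lambda e_{\bar A}\|+\tau\delta_2$. By Cauchy–Schwarz and Lemma A.1,

$$\|HEe\|\le\tfrac\tau2\|u\|+\|Hw\|\le1.12\big(\|\Lambda_\tau e\|+2.2\,\alpha\tau\|e\|\big).\tag{2}$$

Identity (1) reads $(I-G_1)H=\Lambda(I+G_2)$. For $z$ supported on $A$, it gives $(1+\alpha)\|Hz\|\ge\tau(1-\alpha)\|z\|$. Taking $z=Eu$ shows that $\|Eu\|\le0.54\|u\|$. So $\|(Ee)_A\|\le0.54\|e_A\|+1.54\,\delta_1$, while $(Ee)_{\bar A}=e_{\bar A}$. Together with (2), this yields

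$$\|Ee\|\le1.2\|e\|,\qquad\|HEe\|\le1.2\,\tau\|e\|.\tag{3}$$

Now let $e$ be a unit vector supported on $A_{\tau'}$. Put $e_1=Ee$ and $e_2=(I-D_{\tau'}H)e_1$. Since $e_1$ is supported on $A_{\tau'}$,

$$e_2=D_{\tau'}(\Lambda-H)e_1=-D_{\tau'}G_1He_1-D_{\tau'}\Lambda G_2e_1.$$

We have $\|D_{\tau'}\|\le1/\tau'$, $\|D_{\tau'}\Lambda\|\le1$, $\|\Lambda_\tau D_{\tau'}\|\le1$ and $\|\Lambda_\tau\|\le\tau$. Thus (3) gives

$$\|e_2\|\le1.2\,\alpha(\tau/\tau'+1)\le0.19,\qquad\|\Lambda_\tau e_2\|\le2.4\,\alpha\tau.$$

Finally, $E_{\tau'}e=Ee_2$. By (2),

$$\|HEe_2\|\le1.12\,(2.4+2.2\cdot0.19)\,\alpha\tau\le4\alpha\tau=\tau'/2.\qquad∎$$

*Proof of Theorem 3.1.* At $\tau=\alpha/K$, the set $A_\tau$ contains every coordinate. Therefore

$$\|H^{1/2}E_\tau H^{-1/2}\|\le K\|HE_\tau\|\le\alpha/2.$$

Each cycle multiplies the relative loss by at most $\alpha^2$, so at most $\Phi$ cycles are needed. For $\tau\le1$, the number of steps in $\mathrm{Cycle}(\tau)$ is

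$$2^{\lceil\log_2(1/\tau)/(\sigma-3)\rceil}-1\le2\tau^{-1/(\sigma-3)}-1.\tag{4}$$

At $\tau=\alpha/K$ this is at most $12K^{1/(\sigma-3)}$, because $\sigma\ge5$. ∎

### A.2 Theorem 3.2 (No optimizer does substantially better)

For a positive definite matrix $J$ indexed by $0,\dots,n$, define

$$\operatorname{cor}(J)=\frac{(J^{-1})_{n0}^2}{(J^{-1})_{00}\,(J^{-1})_{nn}}.$$

We first show that a tridiagonal matrix with large $\operatorname{cor}(J)$ gives a hard problem. Hiding a chain by random rotations is standard (e.g., Woodworth & Srebro, 2016). Here the rotations act within the eigenspaces of $\Lambda$, so they preserve alignment.

**Lemma A.3.** *Let $n\ge1$ and let $J=Q_0^\top\Lambda_0Q_0$ be positive definite and tridiagonal. There is a random quadratic of dimension at most $100n^3$, with Hessian $Q^\top(\Lambda_0\otimes I)Q$ and $\|Q-I\|=\|Q_0-I\|$, with the following property. Every algorithm that makes fewer than $n$ queries has relative loss at least $\operatorname{cor}(J)/2$ with probability at least $0.9$, even if it knows $J$.*

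*Proof.* Let $N=50n^2$ and let $U_1,\dots,U_n$ be independent Haar orthogonal $N\times N$ matrices. Put $W_0=I$, $W_k=U_kW_{k-1}$ and $W=\mathrm{diag}(W_0,\dots,W_n)$. Define

$$H=W(J\otimes I_N)W^\top,\qquad Q=W(Q_0\otimes I_N)W^\top.$$

Since $W$ commutes with $\Lambda_0\otimes I$, the Hessian has the stated form.

Fix a unit vector $x_0\in\mathbb R^N$ and put $x_k=W_kx_0$. Let $\nabla L(\theta)=H\theta-(x_0,0,\dots,0)$ and start at zero. Block $k$ of $\theta^*$ is $(J^{-1})_{k0}x_k$, and the initial excess loss is $(J^{-1})_{00}/2$.

The $(k,k-1)$ block of $H$ is $J_{k,k-1}U_k$. So a gradient is determined by one product with each $U_k$ and one with each $U_k^\top$. Assume that there are exactly $n-1$ queries. We give the algorithm all these products, and after query $t$ we also reveal $U_t$ completely. Let $\mathcal F_t$ be the resulting information, including the algorithm's random seed.

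Conditioning a Haar matrix on its action, or that of its transpose, on a known vector leaves it uniform among the consistent orthogonal matrices. By induction on the queries, given $\mathcal F_t$, the matrices $U_k$ with $k>t$ are independent. Each is uniform subject to its known action on a subspace of dimension at most $2t$.

For $t<n$, let $P_t$ project onto this subspace for $U_{t+1}$ at time $t$, so $P_0=0$. Let $P_n$ project onto the span of the last block of the output. For $1\le t\le n$, write

$$x_t=y+z,\qquad y=U_tP_{t-1}x_{t-1},\qquad z=U_t(I-P_{t-1})x_{t-1}.$$

Given $\mathcal F_{t-1}$, the vector $y$ is known. The vector $z$ is uniform on a sphere of radius at most $1$ in a known subspace of dimension at least $N-2n$.

The projector $P_t$ has rank at most $2t$. For $t<n$ it is determined by $\mathcal F_{t-1}$ and $U_{t+1}$, and for $t=n$ by $\mathcal F_{n-1}$. In both cases it is conditionally independent of $z$. Hence

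$$\mathbb E\|P_tx_t\|^2\le\mathbb E\|P_{t-1}x_{t-1}\|^2+\frac{2t}{N-2n}.$$

Summing gives $\mathbb E\|P_nx_n\|^2\le1/24$. By Markov's inequality, $\|P_nx_n\|^2\le1/2$ with probability at least $0.9$.

On this event, the last block $e^{(n)}$ of the output error $e$ satisfies $\|e^{(n)}\|^2\ge(J^{-1})_{n0}^2/2$. The last diagonal block of $H^{-1}$ is $(J^{-1})_{nn}I$, so Cauchy–Schwarz gives

$$\|e^{(n)}\|^2\le(J^{-1})_{nn}\,e^\top He.\tag{5}$$

Dividing by the initial excess loss proves the claim. ∎

Next we construct a long aligned chain. We parametrize it by the bidiagonal coordinates of Leite et al. (2008) and verify the formulas that we use. Keeping nearby eigenvalues apart by a Diophantine sequence is an idea from localization theory (Pöschel, 1983).

**Lemma A.4.** *Let $0<\alpha\le1/32$, $a=\alpha/1000$ and $r=a/4$. For integers $h\ge0$ and $m\ge1$, put $n=m2^h$. There is an $\alpha$-aligned positive definite tridiagonal matrix $J$, indexed by $0,\dots,n$, with spectrum in $[r^{h+2},2]$ and $\operatorname{cor}(J)>a^{2m-2}/2$.*

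*Proof.* **Step 1: the construction.** Let $v_2$ be the $2$-adic valuation, with $v_2(0)=\infty$. The *level* of $k$ is $\nu(k)=\min(v_2(k),h)$. With $\{\cdot\}$ denoting the fractional part, set

$$\mu_k=r^{\nu(k)}\Big(1+\big\{\sqrt2\,k/2^{\nu(k)}\big\}\Big),\qquad\beta_k=\mu_k\,a^{1-\nu(k)}\,2^{\nu(k)-\nu(k+1)}\qquad(0\le k<n),$$

and $\mu_n=r^{h+2}$. The $\mu_k$ are distinct. Let $\Lambda_0=\mathrm{diag}(\mu_k)$. Let $B$ be lower bidiagonal with $B_{kk}=\mu_k$ and $B_{k+1,k}=\beta_k$. Let $V$ be unit lower triangular with

$$V_{ij}=\prod_{k=j}^{i-1}\frac{\beta_k}{\mu_i-\mu_k}\qquad(i>j).$$

Comparing entries shows that $\Lambda_0V=VB$.

Factor $V=Q_0R$, with $Q_0$ orthogonal and $R$ upper triangular with positive diagonal. Define

$$J=Q_0^\top\Lambda_0Q_0=RBR^{-1}.$$

The first expression is symmetric and the second is upper Hessenberg. So $J$ is tridiagonal, with eigenvalues $\mu_k$.

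**Step 2: the entries of $V$.** Fix $i>j$ and put $\ell=\nu(i)$ and $\Delta=i-j$. Write $\Delta=p2^\ell+\Delta'$ with $0\le\Delta'<2^\ell$, and put $q=\lceil\Delta/2^\ell\rceil$. Let $s_\ell(\Delta)$ be $p$ plus the number of ones in the binary expansion of $\Delta'$. Note that $s_\ell(\Delta)\ge q$. With $b=50a$, we claim that

$$|V_{ij}|\le b^{\,s_\ell(\Delta)}\,2^{-|\nu(i)-\nu(j)|}.\tag{6}$$

We bound the factors $\mu_k/|\mu_i-\mu_k|$, for $j\le k<i$, in two groups.

*Levels below $\ell$.* If $\nu(k)=\ell-f$ with $f\ge1$, the factor is at most $(1-2r^f)^{-1}$. Any $2^\ell$ consecutive integers contain $2^{f-1}$ indices of this level. So the product over such a run is at most

$$\Big(1-\sum_{f\ge1}(2r)^f\Big)^{-1}\le1.01.$$

The whole group contributes at most $1.01^q$.

*Levels at least $\ell$.* These indices are $k=i-t2^\ell$ for $1\le t\le p$. Let $\omega_t\le1/2$ be the distance from $t\sqrt2$ to the nearest integer. The factor is at most $(2/\omega_t)\,r^{\nu(k)-\ell}$, by the following three cases.

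- If $\nu(k)=\ell$ and $i<n$, the two fractional parts differ by at least $\omega_t$.
- If $\nu(k)>\ell$, the factor is at most $4r^{\nu(k)-\ell}$.
- If $i=n$, the factor is at most $(1-r^2)^{-1}$.

Since $|2t^2-z^2|\ge1$ for all integers $z$, we have $\omega_t\ge1/(4t)$. So the points $t\sqrt2\bmod1$, for $0\le t\le p$, are $1/(4p)$-separated on the circle. The $f$-th smallest of $\omega_1,\dots,\omega_p$ is therefore at least $f/(8p)$. It follows that

$$\prod_{t=1}^p\frac2{\omega_t}\le\frac{(16p)^p}{p!}\le44^p.$$

Now combine the two groups. With all sums and products over $j\le k<i$,

$$\prod\frac{\beta_k}{\mu_k}=a^{\sum(1-\nu(k))}\,2^{\nu(j)-\ell}.\tag{7}$$

Using $r=a/4$, we obtain

$$|V_{ij}|\le50^q\;a^{\sum(1-\min(\nu(k),\ell))}\;4^{-\sum(\nu(k)-\ell)_+}\;2^{\nu(j)-\ell}.$$

Keeping only the term $k=j$ in the power of $4$ bounds the last two factors by $2^{-|\nu(j)-\ell|}$. Since $2^\ell$ divides $i$, the exponent of $a$ is

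$$\sum_{t=1}^\Delta\big(1-\min(v_2(t),\ell)\big)=\Delta-\sum_{f=1}^\ell\lfloor\Delta/2^f\rfloor=s_\ell(\Delta).$$

This proves (6).

**Step 3: row and column sums.** Fix a row $i$ of level $\ell$. If $\Delta'\ne0$ has valuation $\ell-f$, then $\nu(j)=\ell-f$. The sum of $b^{s_\ell(\Delta')}$ over these $\Delta'$ is $b(1+b)^{f-1}$. Summing (6) over $p$ and $\Delta'$, and removing $\Delta=0$, gives

$$\sum_{j<i}|V_{ij}|\le\frac1{1-b}\Big(1+\sum_{f\ge1}b(1+b)^{f-1}2^{-f}\Big)-1=\frac1{(1-b)^2}-1\le4b.$$

Fix a column $j$. The indices $i>j$ of a given level $\ell$ are distinct multiples of $2^\ell$, so they have distinct values of $q\ge1$. Hence

$$\sum_{i>j}|V_{ij}|\le\sum_\ell2^{-|\ell-\nu(j)|}\frac b{1-b}\le4b.$$

**Step 4: alignment.** Let $\|M\|_\diamond$ be the larger of the maximum absolute row sum and the maximum absolute column sum. This norm is submultiplicative, is invariant under transposition, and dominates the spectral norm. Step 3 shows that $\|V-I\|_\diamond\le\delta$, where $\delta=4b=\alpha/5\le1/160$. So $S=V^\top V-I$ satisfies $\|S\|_\diamond\le2\delta+\delta^2$.

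Let $\mathrm{Up}(M)$ keep the strict upper triangle and half the diagonal of $M$. This operation does not increase $\|\cdot\|_\diamond$. The map $Y\mapsto\mathrm{Up}(S-Y^\top Y)$ sends the upper triangular matrices with $\|Y\|_\diamond\le3\delta$ to themselves, and is $6\delta$-Lipschitz there. Its fixed point satisfies $(I+Y)^\top(I+Y)=V^\top V$. By uniqueness of the Cholesky factor, $R=I+Y$. Therefore

$$\|Q_0-I\|=\|(V-R)R^{-1}\|\le\frac{4\delta}{1-3\delta}\le0.82\,\alpha\le2\sin(\alpha/2).$$

**Step 5: the two ends of the chain.** Take $j=0$ and $i=n$ in (7). Since $\nu(0)=\nu(n)=h$ and $s_h(n)=m$, the product equals $a^m$. As $R$ is upper triangular,

$$|(J^{-1})_{n0}|=\frac{R_{nn}}{R_{00}}\,|(B^{-1})_{n0}|=\frac{R_{nn}}{R_{00}}\,\frac{a^m}{\mu_n}.$$

Step 4 gives $(R_{nn}/R_{00})^2\ge0.9$. Also $(J^{-1})_{nn}\le1/\mu_n$, because $\mu_n$ is the smallest eigenvalue.

The factor bounds of Step 2, for $i=n$, give

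$$|V_{n0}|\le a^m\big(1.01/(1-r^2)\big)^m\le1.1a.$$

The first column of $Q_0$ is the first column of $V$ divided by $R_{00}\ge1$. All $\mu_k$ with $k<n$ are at least $r^h$. Thus

$$(J^{-1})_{00}=\sum_k\frac{(Q_0)_{k0}^2}{\mu_k}\le r^{-h}+\frac{1.21a^2}{\mu_n}\le\frac{1.3a^2}{\mu_n}.$$

Altogether, $\operatorname{cor}(J)\ge(0.9/1.3)\,a^{2m-2}>a^{2m-2}/2$. ∎

*Proof of Theorem 3.2.* Apply Lemma A.4 with

$$h=\Big\lfloor\frac{\log(K/2)}{\log(1/r)}\Big\rfloor-2,\qquad m=1+\Big\lfloor\frac{\log(1/(4\varepsilon))}{2\log(1/a)}\Big\rfloor.$$

The hypothesis on $K$ gives $h\ge0$. The matrix $J/2$ has spectrum in $[1/K,1]$, and $\operatorname{cor}(J/2)/2>a^{2m-2}/4\ge\varepsilon$. By Lemma A.3, $T\ge m2^h$.

Since $\log_2(1/r)\le\sigma+12$, we have $2^h\ge K^{1/(\sigma+12)}/9$. Since $\log_2(1/a)\le3\sigma$, we have $m\ge\Phi/8$. This proves the bound. The dimension is at most $100(m2^h)^3$, which is polynomial in the bound because $m\le\Phi$ and $2^h\le K^{1/\sigma}\le K^{4/(\sigma+12)}$. ∎

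Corollary 3.2.1 follows from Theorems 3.1 and 3.2. For its second part, note that both exponents are $1/\sigma+O(1/\sigma^2)$.

### A.3 Theorem 3.3 (The per-coordinate rates can be learned)

*Proof.* Products with $H$ are differences of gradients. We learn the eigenvalues from largest to smallest, using the random-sign diagonal estimator of Bekas et al. (2007).

At stages $\tau=1,\frac12,\frac14,\dots$ we maintain the following invariant. There is a diagonal matrix $0\prec\hat\Lambda\preceq I$ with $|\lambda_i/\hat\lambda_i-1|\le20\alpha$ for all $i$, and the algorithm knows $\max(\hat\Lambda,\tau I)$. At $\tau=1$ we can take $\hat\Lambda=\Lambda$.

Writing $\Lambda=\hat\Lambda(I+F)$ shows that (1) holds for $\hat\Lambda$ with $\alpha'=22\alpha\le1/32$ in place of $\alpha$. The algorithm can run $\mathrm{Cycle}(\tau)$ for $\hat\Lambda$ and $\alpha'$, since this uses only entries above $\tau$. Let $E$ be its error map and $A=\{i:\hat\lambda_i>\tau\}$.

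The set $A$ satisfies the hypothesis of Lemma A.1 for the *true* $\Lambda$ and $\alpha$. For $e=u+w$ supported on $\bar A$, that lemma gives

$$\|u\|=\|w_A\|\le2.2\alpha\|e\|,\qquad\|(Hw-\Lambda e)_{\bar A}\|\le2.2\alpha\tau\|e\|.$$

We have $HEe=Hw+HEu$, and Lemma A.2 gives $\|HEu\|\le\tau\|u\|/2$. So the submatrix $M=(HE)_{\bar A\bar A}$ satisfies $\|M-\Lambda_{\bar A\bar A}\|\le5\alpha\tau$.

Let $s_i$ be the average of $z_i(Mz)_i$ over $p$ fresh vectors $z$ of independent random signs. The off-diagonal part of each row of $M$ has norm at most $5\alpha\tau$. By Hoeffding's inequality, $|s_i-\lambda_i|\le10\alpha\tau$ except with probability $2e^{-p/2}$.

Keep $\hat\lambda_i$ for $i\in A$. For $i\in\bar A$, set $\hat\lambda_i=\min(s_i,1)$ if $s_i>\tau/2$, and $\hat\lambda_i=\min(\lambda_i,\tau/2)$ otherwise. The second value is used only in the analysis. The invariant now holds at $\tau/2$.

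Once $\tau<1/(2K)$, all of $\hat\Lambda$ is known. There are at most $\log_2(4K)$ stages, so $p=O(\log(2d\log(4K)/\xi))$ suffices by a union bound.

Put $\gamma'=1/\log_2(1/(8\alpha'))$, so that $1/\sigma\le\gamma'\le1/(\sigma-8)$. By (4), stage $\tau$ costs at most $2p\tau^{-\gamma'}$ queries. The total over all stages is $O(p\sigma K^{\gamma'})$. Finally, the proof of Theorem 3.1 applies to $\hat\Lambda$ and $\alpha'$, and gives an $\varepsilon$-solution in $O(\Phi K^{\gamma'})$ further queries. ∎

### A.4 Theorem 4.1 (Every angle below $45^\circ$ beats the square root)

Put $c=\cos2\alpha>0$, $x=c/64$ and $g=cx/2$. Let $\Psi$ be diagonal, with $\Psi_{ii}=-1$ if $\lfloor\log_2\lambda_i\rfloor$ is even and $\Psi_{ii}=1$ otherwise. Set $D=(I+x\Psi)^{-1}$.

**Lemma A.5.** *The spectrum of $DH$ lies in*

$$\Omega=\Big[\frac1{2K},\,2\Big]\setminus\bigcup_{k\in\mathbb Z}\Big(\frac{4^k}{1+g},\ 4^k(1+g)\Big).$$

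*Proof.* Containment in $[1/(2K),2]$ is clear. Fix $\tau=4^k$.

Let $u=Q^\top y$ be a unit vector with $y$ supported on $\{i:\lambda_i\ge\tau\}$. Let $A=\{i:\tau\le\lambda_i<2\tau\}$ and $s=\|y_{\bar A}\|$. Then $u^\top Hu\ge\tau(1+s^2)$. Alignment gives

$$\|u_A\|\ge\cos\alpha\,\|y_A\|-s\ge\cos\alpha-2s,$$

so $\|u_A\|^2\ge\cos^2\alpha-4s$. Since $\Psi=-1$ on $A$, we get $u^\top\Psi u\le1-2\|u_A\|^2\le-c+8s$. Using $8sx\le s^2/2+32x^2=s^2/2+g$,

$$u^\top D^{-1}u\le1-g+s^2/2\le(1-g)(1+s^2).$$

Thus $u^\top Hu/u^\top D^{-1}u\ge\tau(1+g)$.

Now let $y$ be supported on $\{i:\lambda_i<\tau\}$, and take $A=\{i:\tau/2\le\lambda_i<\tau\}$, on which $\Psi=1$. The same argument gives $u^\top Hu\le\tau(1-s^2/2)$ and

$$u^\top D^{-1}u\ge1+g-s^2/2\ge(1+g)(1-s^2/2).$$

Here the quotient is at most $\tau/(1+g)$.

The two subspaces have complementary dimensions. By the min–max principle, $DH$ has no eigenvalue strictly between the two bounds. ∎

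The next lemma follows the potential-theoretic approach to polynomial iterations (Driscoll et al., 1998).

**Lemma A.6.** *There is $\gamma_0<1/2$, depending only on $g$, such that the following holds for all $K\ge2$ and $0<\varepsilon<1$. There are $n=O_g(K^{\gamma_0}\log(K/\varepsilon))$ positive numbers $t_j$ with $\prod_j|1-\lambda/t_j|\le\varepsilon$ for all $\lambda\in\Omega$.*

*Proof.* All constants may depend on $g$. Put $\omega=2\pi/\log4$. There is a real-valued finite sum

$$\chi(\lambda)=\sum_{k\ne0}c_k\lambda^{\mathrm i\omega k}$$

with $\chi\le-1$ outside the gaps. To obtain it, take $2(F-1)$, where $F$ is a Fejér kernel of sufficiently high order in the variable $\log\lambda$, with period $\log4$.

We use the classical Mellin integral

$$\int_0^\infty\log\Big|1-\frac\lambda t\Big|\,t^{s-1}dt=M(s)\lambda^s,\qquad M(s)=\frac\pi s\cot(\pi s),\qquad0<\operatorname{Re}s<1.$$

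The function $M$ vanishes at $1/2$ and has no nonreal zeros. By compactness, there is $\kappa>0$ such that the real function

$$\phi(t)=\kappa\sum_{k\neq0}\frac{c_k\,t^{\mathrm i\omega k}}{M(\gamma_0+\mathrm i\omega k)}$$

satisfies $|\phi|\le1$ for every $\gamma_0\in[1/4,1/2]$. Fix $\gamma_0<1/2$ in this range with $M(\gamma_0)\le\kappa/2$. The density $\rho(t)=t^{\gamma_0-1}(1+\phi(t))$ is nonnegative. For $\lambda\in\Omega$,

$$\int_0^\infty\log|1-\lambda/t|\,\rho(t)\,dt=\lambda^{\gamma_0}\big(M(\gamma_0)+\kappa\chi(\lambda)\big)\le-\kappa\lambda^{\gamma_0}/2.$$

Restrict $\rho$ to $[1/(4K),b]$, where $b=\max(4,(64/\kappa)^2)$. Removing small $t$ only lowers the integral, since $|1-\lambda/t|\ge1$ there. Removing $t>b$ raises it by at most $8\lambda b^{-1/2}\le\kappa\lambda^{\gamma_0}/4$. The remaining mass lies between two positive constants. Normalizing gives a probability measure $\pi$, with density at most $C_1K$, such that

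$$\int\log|1-\lambda/t|\,d\pi(t)\le-c_1K^{-\gamma_0}\qquad(\lambda\in\Omega).$$

Let $t_j$ be the $j/n$ quantile of $\pi$. Fix $\lambda\in\Omega$ and put $f(t)=\log\max(|1-\lambda/t|,\delta)$, where $\delta=c_2K^{-2}$. This truncation raises the integral by at most $2C_1Kb\delta$, which is at most $c_1K^{-\gamma_0}/2$ for a small constant $c_2$.

On $[1/(4K),b]$, the function $f$ first decreases and then increases, and it takes values in $[\log\delta,\log(8K)]$. So its total variation is $O(\log K)$. Comparing $f(t_j)$ with the average of $f$ over the $j$-th quantile interval gives

$$\sum_j\log|1-\lambda/t_j|\le\sum_jf(t_j)\le-\tfrac12nc_1K^{-\gamma_0}+O(\log K).$$

The stated $n$ makes this at most $\log\varepsilon$. ∎

*Proof of Theorem 4.1.* Take $\eta_j=1/t_j$. The error is multiplied by $\prod_j(I-DH/t_j)$. The matrix $DH$ is self-adjoint for the inner product defined by $H$. By Lemmas A.5 and A.6, the relative loss is at most $\varepsilon^2$. Any $\gamma\in(\gamma_0,1/2)$ absorbs the factor $\log K$. ∎

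### A.5 Theorem 4.2 (Aligning each eigenvector separately is not enough)

*Proof.* Put $q=(\sqrt K-1)/(\sqrt K+1)$, and let $n$ be the largest integer with $q^{2n}>2\varepsilon$. Then $n\ge1$ and $n=\Omega(\sqrt K\log(1/\varepsilon))$.

The Toeplitz matrix $\Gamma=(q^{|i-j|})_{0\le i,j\le n}$ has a tridiagonal inverse. Its eigenvalues lie in the range of its symbol $(1-q^2)/|1-qe^{\mathrm i\omega}|^2$, which is $[K^{-1/2},K^{1/2}]$. So $J=\Gamma^{-1}/\sqrt K$ has spectrum in $[1/K,1]$ and $\operatorname{cor}(J)=q^{2n}$. Lemma A.3 gives a random problem with Hessian $H=Q^\top\Lambda Q$, for a fixed $\Lambda$, that requires $n$ queries.

Choose an integer $k$ with $1-2/k\ge\cos\alpha$. Let $z=(1,\dots,1)/\sqrt k\in\mathbb R^k$ and $P=zz^\top$. Define

$$\tilde Q=Q\otimes P+I\otimes(I-P),\qquad\tilde\Lambda=\Lambda\otimes I,\qquad\tilde\theta^*=\theta^*\otimes z.$$

The matrix $\tilde Q$ is orthogonal, and each of its diagonal entries is at least $1-2/k$. The new Hessian is

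$$\tilde Q^\top\tilde\Lambda\tilde Q=H\otimes P+\Lambda\otimes(I-P).$$

The new problem is thus the orthogonal sum of the original problem and a known quadratic minimized at zero. One gradient of it can be simulated with one gradient of the original. Starting from zero, an $\varepsilon$-solution projects to an $\varepsilon$-solution of the original. Hence it also requires $n$ queries. ∎

The same $J$ gives the first row of Table 1. Let the gradient be $J\theta-(1,0,\dots,0)^\top$ and start at zero. A method that stays in the span of past gradients leaves coordinate $n$ at zero for $n$ steps. By (5), its relative loss is then at least $q^{2n}>\varepsilon$. Writing this problem in the eigenbasis of $J$ makes it exactly diagonal and does not affect the argument.
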